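# Determining all possible effects of joint interventions in linear Gaussian models with hidden confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the effect of $k$ simultaneous interventions on a response variable, when the observational data come from an unknown acyclic linear Gaussian structural equation model whose errors may be correlated because of hidden confounders. Assuming faithfulness and no selection bias, we determine exactly which effect vectors are compatible with the observational distribution. Outside a null set of covariance matrices in each Markov equivalence class, the closure of this set is a connected union of at most $\binom{k}{\lfloor k/2\rfloor}$ affine subspaces, however many variables and equivalent graphs there are. The bound is attained, and every union of coordinate subspaces occurs up to translation. Under the same conditions, we characterize all identified linear contrasts. Given the partial ancestral graph, the subspaces can be computed in time $k!$ times a polynomial in the number of variables. They can be estimated consistently in sparse, well-conditioned high-dimensional settings whenever that graph can.

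## 1. Introduction

Observational data rarely determine a causal effect, but they can restrict it to a small set of values. Suppose that the data come from an unknown linear structural equation model (SEM) with independent errors. The IDA method [13] then computes the effect of a single intervention in every directed acyclic graph (DAG) that fits the observed conditional independences. Nandy, Maathuis and Richardson [15] extended this to $k$ simultaneous interventions, such as multiple gene knockouts. Their method, joint-IDA, returns a finite list of vectors in $\mathbb R^k$ (see also [8]). Both methods require that all common causes have been measured, which is hard to believe for gene expression data. Removing this requirement was proposed as future work in [15].

In this paper, we determine what replaces the list when hidden confounders are allowed. We assume linearity, acyclicity, Gaussian errors, faithfulness and no selection bias, but we let the errors be correlated.

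The difficulty is as follows. The conditional independences now determine a class of maximal ancestral graphs (MAGs), represented by a partial ancestral graph (PAG) [19, 27]. Listing the MAGs does not solve the problem, since each MAG stands for many SEMs, and these can have a continuum of different effects. Moreover, the intervention nodes cannot be treated one at a time. Confounding may be possible at each of two nodes, while no model that fits the data has it at both.

Covariate adjustment in PAGs has been characterized completely [17], and so has nonparametric identification [3, 11]. For effects that are not identified, one can list the values that adjustment gives in the members of the class [14, 24], but such lists leave out the members in which adjustment fails. Nonparametric bounds were derived in [2]. Criteria that exploit linearity, such as [7], usually start from a known graph. We have not found a description of the set of possible joint effects in this literature.

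We first describe this set exactly, for every faithful covariance matrix (Section 3). Our main result is that, for almost every covariance matrix in a class, its closure consists of at most $\binom{k}{\lfloor k/2\rfloor}$ affine subspaces, and that this number cannot be reduced (Section 4). The bound does not depend on the graph, whereas the length of the IDA list is unbounded already for $k=1$. We then find all identified contrasts, again for almost every covariance matrix (Section 5). In particular, the amenability condition of [17] is necessary and sufficient for identifying the whole effect vector, although it is not sufficient without linearity. Section 6 gives an algorithm and a high-dimensional consistency result. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Graph terminology

A *mixed graph* $G$ on $\{1,\dots,p\}$ has directed edges $i\to j$ and bidirected edges $i\leftrightarrow j$, and no directed cycles. A pair of vertices may carry one edge of each type. An edge is *into* $j$ if it has an arrowhead at $j$. Vertices joined by a bidirected edge are *siblings*. We write $\mathrm{pa}(\cdot)$ for parents and $\mathrm{an}(\cdot)$ for ancestors, and count each vertex as its own ancestor. A set $S$ is *ancestral* if $\mathrm{an}(S)=S$. A *causal ordering* lists parents before their children.

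A *district* is a connected component with respect to the bidirected edges. For ancestral $S$, let $G_S$ be the induced subgraph. The *augmented graph* $G_S^a$ joins two vertices if both lie in $D\cup\mathrm{pa}(D)$ for some district $D$ of $G_S$. Vertices $i$ and $j$ are *m-separated* by $Z$ if $Z$ separates them in $G_S^a$ for $S=\mathrm{an}(\{i,j\}\cup Z)$. This agrees with the usual definition in terms of paths [18, Theorem 1].

### 2.2. Linear structural equation models with hidden confounders

A linear SEM on $G$ is given by
$$X\leftarrow B^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega).$$
Here $B_{ij}=0$ unless $i\to j$, and $\Omega$ is positive definite with $\Omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j$. With $T=(I-B)^{-1}$, we have $X=T^T\epsilon$ and $\mathrm{Cov}(X)=T^T\Omega T$. Every m-separation in $G$ implies that the corresponding partial correlation vanishes [12]. The SEM is *faithful* if no other partial correlation vanishes.

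Throughout, $A=\{1,\dots,k\}$ is the set of intervention nodes and $X_p$ is the response, where $k<p$. The *total joint effect* $\theta\in\mathbb R^k$ is defined by $E[X_p\mid do(X_A=x)]=x^T\theta$. The *weight* of a directed path is the product of its entries of $B$. Then $\theta_a$ is the total weight of the directed paths from $a$ to $p$ that contain no other vertex of $A$.

**Definition 2.1.** (Possible joint effects) An *explanation* of a covariance matrix $\Sigma$ is a faithful linear SEM $(G,B,\Omega)$ with covariance matrix $\Sigma$. We write $\Theta$ for the set of total joint effects of all explanations of $\Sigma$. A function of $\theta$ is *identified* if it is constant on $\Theta$.

We fix a matrix $\Sigma$ that has an explanation, and a vector $X\sim N(0,\Sigma)$. The errors $(I-B^T)X$ of all explanations are then defined on one probability space. We write $\beta_{ij|S}$ for the coefficient of $X_i$ in the regression of $X_j$ on $X_i$ and $X_S$.

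### 2.3. Joint effects as solutions of linear equations

For a candidate effect $t\in\mathbb R^k$, we expand the corrected response in the errors:
$$X_p-t^TX_A=\sum_i z_i(t)\,\epsilon_i,\qquad z_i(t)=T_{ip}-\sum_{a\in A}T_{ia}t_a. \tag{1}$$
Since $T=I+BT$, we have
$$z_i(t)=1_{\{i=p\}}+\sum_jB_{ij}z_j(t)\qquad\text{for } i\notin A. \tag{2}$$

**Lemma 2.1.** (Equations for the joint effect) *The number $z_i(\theta)$ is the total weight of the directed paths from $i$ to $p$ that do not meet $A$. Moreover, $z_A(t)=T_{AA}(\theta-t)$ and $T_{AA}$ is invertible, so that $\theta$ is the only solution of $z_A(t)=0$.*

This is a matrix form of the recursion in [15, Theorem 3.2]. Similar equations are used in [10].

### 2.4. Markov equivalence classes of ancestral graphs

A *MAG* is a mixed graph in which no vertex is an ancestor of one of its siblings, and any non-adjacent $i$ and $j$ are m-separated by $\mathrm{an}(\{i,j\})\setminus\{i,j\}$. For every mixed graph, there is a MAG that has the same m-separations and contains all its directed edges [19].

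The MAGs whose m-separations match $\Sigma$ have the same adjacencies. Their PAG $\mathcal P$ shows the arrowheads and tails on which they all agree, and has circles elsewhere. Edges $i\circ\!\!-\!\!\circ j$ are called *circle edges*, and the connected components with respect to them are called *buckets*. An orientation of the circle edges is *moral* if it is acyclic and the parents that it gives to any vertex are pairwise adjacent.

Let $\mathcal P^\circ$ be obtained from $\mathcal P$ by deleting the circle edges and replacing each $i\circ\!\!\to j$ by $i\to j$. Following [28], we call a graph *loyal* if it consists of $\mathcal P^\circ$ and a moral orientation of the circle edges. We use four known facts.

- **(F1)** If $c$ has an edge into $v$ in $\mathcal P$ and $v\circ\!\!-\!\!\circ w$, then $c$ has an edge into $w$, which is bidirected if and only if the first edge is ([1, Corollary 4.1], [27, Lemma A.1]). Hence all vertices of a bucket have the same parents and siblings in $\mathcal P^\circ$, and all edges inside a bucket are circle edges.
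- **(F2)** The buckets are chordal, and every loyal graph is a MAG in the class [27, Theorem 2].
- **(F3)** The directed edges of any MAG in the class are contained in some loyal MAG [28, Proposition 2].
- **(F4)** If a Gaussian distribution satisfies the m-separations of a MAG, then the residuals from regressing each variable on its parents are uncorrelated, except between siblings [19, Section 8].

For a loyal MAG $M$, let $B^M$ and $\epsilon^M$ be these regression coefficients and residuals. By (F4), they form an explanation of $\Sigma$, and we define $T^M$, $z^M$ and $\theta^M$ accordingly. We write $P_v=P_v(M)$ for the parents of $v$ in its own bucket. If $\Sigma$ is faithful to a DAG, then the loyal MAGs are the DAGs equivalent to it, and the vectors $\theta^M$ form the joint-IDA list.

An edge $a\to r$ of $M$ is *visible* [26] if there is a path $(c,v_1,\dots,v_m=a)$ with $m\ge1$ such that $c$ is not adjacent to $r$, the first edge is into $v_1$, all other edges are bidirected, and $v_i\to r$ for all $i$. We call this path a *witness*. An edge without a witness is *invisible*. An edge is *visible in $\mathcal P$* if it has a witness for which the path and all edges $v_i\to r$ belong to $\mathcal P^\circ$. This is the usual notion for PAGs, because rules R1 and R4 of [27] then put tails at all $v_i$ on their edges to $r$. Circle edges are never visible in $\mathcal P$.

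## 3. The exact set of possible joint effects

Zhang [26] showed that an invisible edge $a\to r$ can hide a confounder. In a linear SEM, such a confounder allows us to add a multiple of $\epsilon_a^M$ to $\epsilon_r^M$. If $z_r^M(t)\ne0$, the right multiple removes the term of $a$ from (1). Our first theorem states that this can be done at all intervention nodes at once without violating faithfulness, and that no other pattern of confounding yields further effects.

Let $R(M)$ be the set of vertices with a directed path to $p$ in $M$ that does not meet $A$. Thus $p\in R(M)$ and $R(M)\cap A=\emptyset$.

**Theorem 3.1.** (Exact set of possible joint effects) *For a loyal MAG $M$, let $\Theta(M)$ be the set of all $t\in\mathbb R^k$ such that every $a\in A$ with $z_a^M(t)\neq0$ has an invisible edge $a\to r$ with $r\in R(M)$ and $z_r^M(t)\ne0$. Then*
$$\Theta=\bigcup_{M\text{ loyal}}\Theta(M).$$

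**Corollary 3.1.** (Connectedness) *Any two points of $\Theta$ are joined by a finite chain of full lines contained in $\Theta$. Hence each contrast $c^T\theta$ is either identified or takes every real value on $\Theta$.*

In particular, if a coordinate varies over the joint-IDA list, then its minimum absolute value over that list is no longer a valid lower bound once hidden confounders are allowed.

**Remark 3.1.** Only confounding of the intervention nodes themselves is responsible for this. The proof shows that if $G$ has no bidirected edge at a vertex of $A$, then its effect is one of the finitely many vectors $\theta^M$.

**Remark 3.2.** A linear SEM with independent errors and hidden variables induces an SEM with correlated errors on the observed variables. Under faithfulness, its effect therefore lies in $\Theta$. If $\Sigma$ is faithful to a DAG, every point of $\Theta$ arises in this way: the bidirected edges constructed in the proof then form disjoint stars, and each can be replaced by one hidden common cause. For other $\Sigma$, independent hidden variables can impose inequality constraints [6], which we do not use.

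## 4. Jointly exposed sets and the geometry of the possible effects

The union in Theorem 3.1 can have as many as $p!$ terms. We now show that, after taking closures, their number can be bounded in terms of $k$ alone.

**Definition 4.1.** (Exposed nodes) A node $a\in A$ is *exposed* in a loyal MAG $M$ if it has an invisible edge $a\to r$ with $r\in R(M)$. Let $F(M)$ be the set of exposed nodes, and let
$$L(M)=\{t\in\mathbb R^k: z_a^M(t)=0\text{ for all }a\in A\setminus F(M)\}.$$
A set is *jointly exposed* if it is contained in some $F(M)$. The maximal jointly exposed sets are called *facets*.

The facets depend only on $\mathcal P$ and the choice of nodes. By Lemma 2.1, $L(M)$ is an affine subspace of dimension $|F(M)|$ through $\theta^M$. It contains $\Theta(M)$, and the following assumption makes $\Theta(M)$ dense in it.

**Assumption.** (NC: no cancellation) *For every loyal $M$ and every $r\in R(M)$, the directed paths from $r$ to $p$ that do not meet $A$ have non-zero total weight under $B^M$.*

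By (F4), all loyal MAGs parametrize the same set of covariance matrices, and the changes of parameters are smooth. They therefore define the same null sets. Each total weight in (NC) is a non-zero polynomial in $B^M$, so (NC) holds for almost every $\Sigma$ in the class.

**Example 1.** Consider the DAG $1\to4\to2\to5\to3$ with the further edges $4\to6\leftarrow5$, generic parameters, $A=\{1,2,3\}$ and $p=6$. The path is a bucket. There are five loyal MAGs, one for each choice of its source, so joint-IDA returns five vectors. An intervention node is exposed only if it is the source, and the facets are $\{1\}$, $\{2\}$ and $\{3\}$. With $\alpha=\beta_{25}\beta_{56|4}$ and $\alpha'=\beta_{24}\beta_{46|5}$, Theorem 3.1 gives
$$\Theta=\{(s,\alpha,0):s\in\mathbb R\}\cup\{(0,s,0):s\in\mathbb R\}\cup\{(0,\alpha',s):s\in\mathbb R\}.$$
No non-zero contrast is identified. Nevertheless, the data show that at most one of $\theta_1$ and $\theta_3$ is non-zero, and that a non-zero value of either one determines $\theta_2$.

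**Theorem 4.1.** (One subspace for each facet) *Let $F$ be a facet. Then all loyal $M$ with $F(M)=F$ have the same subspace $L(M)$, which we denote by $L_F$. Moreover,*
$$\Theta\subseteq\bigcup_{F\text{ facet}}L_F,$$
*and under (NC) the right hand side equals the closure of $\Theta$. Thus, under (NC), this closure is a connected union of at most $\binom{k}{\lfloor k/2\rfloor}$ affine subspaces.*

Two MAGs with the same facet can give the intervention nodes different parents, so the equations defining their subspaces come from different regressions. The key idea is to connect the two MAGs by edge reversals along which no node of the facet ceases to be exposed. A reversal that changes the subspace must then expose a further node, which is impossible for a facet.

The next result shows that there is no restriction on which sets can be jointly exposed. We write $\mathbb R^F$ for the vectors in $\mathbb R^k$ that vanish outside $F$.

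**Theorem 4.2.** (Sharpness) *Let $\mathcal K$ be a non-empty family of subsets of $A$ that is closed under taking subsets. Then there is a covariance matrix, faithful to a DAG and satisfying (NC), whose jointly exposed sets are the members of $\mathcal K$ and for which the closure of $\Theta$ is a translate of $\bigcup_{F\in\mathcal K}\mathbb R^F$. In particular, the bound in Theorem 4.1 is attained for every $k$.*

The geometry has a direct use in planning experiments. An experiment that sets $X_A=x$ and records only the mean response reveals $x^T\theta$. Without observational data, $k$ such experiments are needed to determine $\theta$.

**Corollary 4.1.** (Number of experiments) *Let $d$ be the size of the largest facet, and fix the true $\theta\in\Theta$. For almost every choice of $x_1,\dots,x_{d+1}\in\mathbb R^k$, the matrix $\Sigma$ and the values $x_i^T\theta$ determine $\theta$. Under (NC), no set of fewer than $d$ such experiments distinguishes all points of $\Theta$.*

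## 5. Identified contrasts

A path in $\mathcal P$ is *possibly directed* if none of its edges has an arrowhead pointing back towards its start. Let $A^*$ be the set of $a\in A$ with a possibly directed path to $p$ that contains no other vertex of $A$ and whose first edge is not visible in $\mathcal P$. The PAG is *amenable* in the sense of [17] precisely when $A^*=\emptyset$.

Let column $j$ of the matrix $\Lambda$ hold the coefficients from regressing $X_j$ on its parents in $\mathcal P^\circ$. We set
$$H=(I-\Lambda)^{-1},\qquad \theta^\circ=(H_{AA})^{-1}H_{Ap},$$
and write $h_a$ for column $a$ of $(H_{AA})^{-1}$. Thus $\theta^\circ$ is computed by summing path weights in $\mathcal P^\circ$. It is the analogue for PAGs of the G-regression formula, which Guo and Perković [9] introduced for models without hidden confounders.

**Theorem 5.1.** (Affine hull) *The set $\Theta$ is contained in $\theta^\circ+\mathrm{span}\{h_a:a\in A^*\}$. Under (NC), this is the smallest affine subspace containing $\Theta$.*

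**Corollary 5.1.** (Complete identification criteria)

1. *A contrast $c^T\theta$ is identified if and only if $c^Th_a=0$ for all $a\in A^*$. It then equals $c^T\theta^\circ$.*
2. *The vector $\theta$ is identified if and only if $\mathcal P$ is amenable.*
3. *A coordinate $\theta_i$ is identified if and only if $i\notin A^*$ and $\mathcal P^\circ$ has no directed path from $i$ to $A^*$ whose intermediate vertices lie outside $A$.*

*The stated conditions are sufficient, with the value given by $\theta^\circ$, for every $\Sigma$ that has an explanation. They are necessary under (NC) in parts 1 and 2, and for almost every $\Sigma$ in the class in part 3.*

Part 2 has the same form as the criterion of Perković [16] for models without hidden confounders. That criterion is nonparametric, whereas linearity is essential here.

**Example 2.** Consider the MAG with edges $4\to1\to2\to5$, $3\to5$ and $1\leftrightarrow3\leftrightarrow2$, with $A=\{1\}$ and $p=5$ (cf. [17, Example 4]). Its PAG differs from it only by a circle at vertex 4, and is amenable. There is no adjustment set. Even if the MAG is known to be the causal graph, the effect is not nonparametrically identified, since $\{1,2,3\}$ and $\{2,3\}$ form a hedge in the sense of [20]. By Corollary 5.1, however, all linear explanations have $\theta=\beta_{12}\beta_{25|3}$.

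## 6. Computation and estimation from observational data

### 6.1. Extracting the subspaces from a PAG

Removing parents from an exposed node keeps it exposed. This suggests placing the intervention nodes as early as possible. Algorithm 6.1 does so by maximum cardinality search [22], a standard way of producing moral orientations (see, e.g., [25]).

**Algorithm 6.1.** (Possible joint effects with hidden confounders)

*Input:* the PAG $\mathcal P$, the covariance matrix $\Sigma$, the intervention nodes $A$ and the response $p$.

*Output:* the facets $F$ and equations for the subspaces $L_F$.

1. For each ordering $\pi$ of $A$, visit all vertices one at a time. Always choose a vertex with the largest number of visited neighbours along circle edges. Break ties in favour of $A$, in the order $\pi$, and otherwise by label.
2. Orient each circle edge towards the endpoint that was visited later, and add $\mathcal P^\circ$. Call the result $M_\pi$, and compute $F(M_\pi)$.
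3. For each maximal set $F$ among the $F(M_\pi)$, take the first $M=M_\pi$ with $F(M)=F$. Compute $T^M$, and return $F$ with the equations
$$\sum_{b\in A}T^M_{ab}\,t_b=T^M_{ap},\qquad a\in A\setminus F.$$

**Theorem 6.1.** (Soundness of Algorithm 6.1) *The algorithm returns exactly the facets and their subspaces. It uses at most $k!$ times a polynomial in $p$ operations.*

By Theorem 4.2, any algorithm that lists the subspaces needs time exponential in $k$ in the worst case.

### 6.2. High-dimensional consistency

Suppose that we have $n$ i.i.d. observations from $N(0,\Sigma_n)$, where $\Sigma_n$ has dimension $p_n$ and has an explanation. The sample version of Algorithm 6.1 uses an estimated PAG and least squares regressions. We make the following assumptions, in which $\|\cdot\|$ is the spectral norm.

- **(A1)** The estimated PAG is correct with probability tending to one. Sufficient conditions for the FCI algorithm are given in [5].
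- **(A2)** The degrees of the PAG are at most $q_n\ge1$, where $q_n^2\log p_n=o(n)$.
- **(A3)** For a constant $C$, the eigenvalues of $\Sigma_n$ lie in $[1/C,C]$, and $\|T^M\|\le C$ for all loyal $M$.

**Theorem 6.2.** (Consistency) *Under (A1)–(A3), with probability tending to one, the sample version returns the correct facets for all choices of intervention nodes and response simultaneously. The largest error in the coefficients of the returned equations is $O_P\big(q_n\sqrt{\log p_n/n}\big)$.*

## 7. Discussion

We determined the possible effects of joint interventions in faithful acyclic linear Gaussian SEMs with unknown structure and correlated errors. Hidden confounders enlarge the joint-IDA list to a connected set, so a linear contrast that is not identified cannot be bounded either. Yet the set has a simple form. For generic parameters, the number of its pieces is bounded in terms of $k$ alone, and their dimension can be much smaller than $k$ even when no contrast is identified. This information is lost if the intervention nodes are analysed separately.

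All our constructions depend only on $\Sigma$. Hence $\Theta$ still contains the true effect for non-Gaussian errors with finite variances, provided that the partial correlations are faithful. Higher moments may then exclude further values. Our results do not cover selection bias or feedback, and Theorem 6.2 inherits the strong assumptions needed to learn a PAG. We also do not know whether the bound in Theorem 4.1 on the number of pieces of the closure holds without (NC).

## Appendix: Proofs

### A.1. Proof of Lemma 2.1

The entry $T_{ij}$ is the total weight of the directed paths from $i$ to $j$. Split each path from $i$ to $p$ that meets $A$ at its last vertex in $A$. These paths have total weight $\sum_aT_{ia}\theta_a$, which proves the first claim. In particular $z_A(\theta)=0$, so $z_A(t)=T_{AA}(\theta-t)$. In a causal ordering, $T_{AA}$ is triangular with unit diagonal. ∎

### A.2. Graphical lemmas

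An oriented circle edge $x\to y$ is *covered* if $P_y=P_x\cup\{x\}$. Reversing a covered edge gives another moral orientation [4].

**Lemma A.1.** *Let $M$ be loyal.*

(a) *Whether a directed edge of $\mathcal P^\circ$ is visible in $\mathcal P$ depends only on the buckets of its endpoints.*

(b) *An edge $a\to r$ of $M$ is invisible if and only if it is not visible in $\mathcal P$ and every vertex of $P_a$ is adjacent to $r$. In particular, covered edges are invisible.*

(c) *Let $y\to r$ be invisible in $M$. Then $\mathrm{pa}(y)\subseteq\mathrm{pa}(r)$. For $x\in P_y$, the edge $x\to r$ is not visible in $\mathcal P$, and it is invisible in $M$ if $x\to y$ is covered.*

*Proof.* (a) Let $x\to r$ and $y\to r'$ be edges of $\mathcal P^\circ$, where $x,y$ share a bucket and so do $r,r'$. Then $y\to r$ by (F1). Let $(c,v_1,\dots,v_m=x)$ be a witness for $x\to r$ in $\mathcal P^\circ$. If it contains $y$, truncate it there, and otherwise replace $x$ by $y$. By (F1), this gives a witness for $y\to r$, for which we keep the same notation.

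All $v_i$ are parents of $r'$ in $\mathcal P^\circ$, so it remains to show that $c$ is not adjacent to $r'$. The vertex $c$ is not in the bucket of $r$, since otherwise $v_1\to c$. An edge $r'\to c$ would make $v_1$ an ancestor of $c$, although $c$ has an edge into $v_1$. An edge from $c$ into $r'$ would make $c$ adjacent to $r$, by (F1).

(b) The two conditions are clearly necessary. Conversely, let $(c,v_1,\dots,v_m=a)$ be a witness in $M$. We show that one of the conditions fails.

Suppose that $m=1$. If $c\in P_a$, the second condition fails. Otherwise the edge from $c$ into $a$ is in $\mathcal P^\circ$. By (F1), $r$ is then not in the bucket of $a$, so $a\to r$ is visible in $\mathcal P$.

Suppose that $m\ge2$. No $v_i$ is in the bucket of $r$, since a neighbouring $v_j$ would then be a sibling of $r$. So all edges $v_i\to r$ are in $\mathcal P^\circ$. If the first edge of the witness is a circle edge, then $c\leftrightarrow v_2$ by (F1), and we drop $v_1$. Hence $a\to r$ is visible in $\mathcal P$.

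(c) A parent of $y$ is adjacent to $r$ and is an ancestor of $r$, so it is a parent of $r$. The edges $x\to r$ and $y\to r$ are either both circle edges or both in $\mathcal P^\circ$. The remaining claims follow from (a) and (b). ∎

**Lemma A.2.** *A node $a\in A$ is exposed in $M$ if and only if $\mathcal P$ has a possibly directed path $(a,w_0,\dots,w_m=p)$ such that no $w_i$ is in $A\cup P_a$, the first edge is not visible in $\mathcal P$, and $w_0$ is adjacent to all of $P_a$. Consequently:*

(a) *if $a\in F(M)$ and $P_a(M')\subseteq P_a(M)$, then $a\in F(M')$;*

(b) *$F(M)\subseteq A^*$, and $a\in F(M)$ whenever $a\in A^*$ and $P_a(M)=\emptyset$.*

*Proof.* If $a$ is exposed, take its invisible edge followed by a directed path to $p$ that avoids $A$. This path has the stated properties, by acyclicity and Lemma A.1(b).

Conversely, split $w_0,\dots,w_m$ into maximal runs of consecutive vertices from one bucket. The last vertex of each run is a parent in $\mathcal P^\circ$ of the first vertex of the next run, and hence of its last vertex, by (F1). So the last vertex $e$ of the first run $W$ lies in $R(M)$.

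Suppose that $W$ is not in the bucket of $a$. Then $a$ and all vertices of $P_a$ are parents of $w_0$ in $\mathcal P^\circ$, and hence parents of $e$. By Lemma A.1(a) and (b), $a\to e$ is invisible.

Suppose that $W$ is in the bucket of $a$. Let $N$ be the set of vertices of $W$ that are adjacent to all of $P_a\cup\{a\}$, so that $w_0\in N$. Take a shortest path $(u_0,\dots,u_l=e)$ from $N$ to $e$ within $W$. Since $u_0\notin P_a$, we have $a\to u_0$, and by acyclicity all vertices of $P_a$ are parents of $u_0$. If $l\ge1$ and $u_1\to u_0$, then morality gives $u_1\in N$, contradicting minimality. Hence $u_0\to u_1$. The path has no chords, so morality directs all its edges towards $e$. Thus $u_0\in R(M)$, and $a\to u_0$ is invisible by Lemma A.1(b).

Statements (a) and (b) follow from the form of the criterion. ∎

The next lemma uses the reversal sequence of Chickering [4]. The additional property that we need is its control of the parent sets.

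**Lemma A.3.** *Any loyal $M$ and $M'$ are connected by a sequence $M=M_0,\dots,M_m=M'$ of covered edge reversals such that $F(M)\cap F(M')\subseteq F(M_j)$ for all $j$.*

*Proof.* Suppose that $M_j\ne M'$, and fix a causal ordering of $M_j$. Let $y$ be the first vertex with an incoming edge that is reversed in $M'$. Let $x$ be the last parent of $y$ whose edge is reversed. Every vertex $v$ before $y$ has $P_v(M_j)\subseteq P_v(M')$.

If $w\in P_x(M_j)$, then $w\to x\leftarrow y$ in $M'$. So $w$ is adjacent to $y$, and $w\in P_y(M_j)$ by acyclicity. If $w\in P_y(M_j)\setminus\{x\}$, then $w$ is adjacent to $x$. An edge $x\to w$ in $M_j$ would give the cycle $x\to w\to y\to x$ in $M'$, by the choice of $y$ and $x$. So $w\in P_x(M_j)$. Thus $x\to y$ is covered. We reverse it to obtain $M_{j+1}$, which differs from $M'$ in one edge fewer.

Only $x$ gains a parent, and $P_x(M_{j+1})\subseteq P_x(M')$. By induction, each $P_v(M_j)$ is contained in $P_v(M)$ or in $P_v(M')$. Now apply Lemma A.2(a). ∎

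We also record how a covered reversal changes (1). Let $M'$ arise from $M$ by reversing the covered edge $x\to y$. Only the residuals of $x$ and $y$ change. By (F1), $\mathrm{pa}_M(y)=\mathrm{pa}_M(x)\cup\{x\}$, so there are numbers $\beta,\gamma$ with $\epsilon_y^{M'}=\epsilon^M_y+\beta\epsilon^M_x$ and $\epsilon_x^{M'}=\epsilon_x^M-\gamma\epsilon_y^{M'}$. Substitution gives
$$z_x^{M'}=z_x^M-\beta z_y^M,\qquad z_y^{M'}=z_y^M+\gamma z_x^{M'},\qquad z_i^{M'}=z_i^M\quad(i\ne x,y). \tag{3}$$

### A.3. Proofs for Section 3

For an edge $a\to r$ of $M$, let $\Delta(a,r)$ be the district of $a$ in the subgraph of $M$ induced by $\mathrm{pa}(r)$. By definition, the edge is invisible if and only if every vertex with an edge into a member of $\Delta(a,r)$ is adjacent to $r$. In that case, the edges from all members of $\Delta(a,r)$ to $r$ are invisible.

**Lemma A.4.** *Let $(G,B,\Omega)$ be an explanation with errors $\epsilon$, and let $M$ be a loyal MAG containing the directed edges of $G$. Let $D_v$ be the district of $v$ in the subgraph of $G$ induced by $\mathrm{an}_M(v)$. Then:*

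(a) *$D_u\subseteq D_v$ for all $u\in D_v$;*

(b) *$\epsilon_v-\epsilon_v^M$ is a linear combination of the $\epsilon_u^M$ with $u\in D_v\setminus\{v\}$;*

(c) *for every $u\in D_v\setminus\{v\}$, $M$ has an invisible edge $u\to v$.*

*Proof.* Part (a) holds because $\mathrm{an}_M(u)\subseteq\mathrm{an}_M(v)$.

Any set $S$ that is ancestral in $M$ is ancestral in $G$. Moreover,
$$G_S^a=M_S^a, \tag{4}$$
since by faithfulness both graphs join exactly the pairs with non-zero partial correlation given the rest of $S$.

(b) Let $S=\mathrm{an}_M(v)$. In $M_S$, the vertex $v$ has no children or siblings, so its neighbours in $M_S^a$ are its parents. Hence $\epsilon_v^M$ is the residual of $X_v$ given $X_{S\setminus\{v\}}$. These variables span the same space as $\epsilon_{S\setminus\{v\}}$, and this space contains $X_v-\epsilon_v$. Errors in different districts of $G_S$ are uncorrelated. Therefore $\epsilon_v-\epsilon_v^M$, the projection of $\epsilon_v$ on this space, is a combination of the $\epsilon_u$ with $u\in D_v\setminus\{v\}$. Induction along a causal ordering and (a) give (b).

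(c) We first make an observation. Suppose that $c$ has an edge into $q$ in $M$, and let $S_0=\mathrm{an}_M(\{c,q\})$. By (4), $c$ and $q$ lie in $D\cup\mathrm{pa}_G(D)$ for some district $D$ of $G_{S_0}$. Since $q$ has no children in $S_0$, we have $q\in D$. If $c\leftrightarrow q$, then $c\in D$ for the same reason.

Now let $u\in D_v\setminus\{v\}$ and $S=\mathrm{an}_M(v)$. Then $u$ and $v$ are joined in $G_S^a=M_S^a$, so $u\to v$ in $M$. The observation, applied along bidirected edges, gives $\Delta(u,v)\subseteq D_v$. Let $c$ have an edge into some $q\in\Delta(u,v)$, and put $S'=\mathrm{an}_M(\{c,v\})$. The district $D'$ of $q$ in $G_{S'}$ contains $v$, and the observation gives $c\in D'\cup\mathrm{pa}_G(D')$. By (4), $c$ and $v$ are joined in $M_{S'}^a$. Since $M$ is a MAG, they are adjacent in $M$. ∎

**Proof of Theorem 3.1.** *Every possible effect lies in some $\Theta(M)$.* Let $(G,B,\Omega)$ be an explanation with effect $\theta$, and write $z_i=z_i(\theta)$ for its coefficients in (1). By Section 2.4 and (F3), there is a loyal $M$ as in Lemma A.4. By Lemma 2.1, $z_i=0$ outside $R(M)$. By Lemma A.4(b), there are numbers $\kappa_{ir}$ with
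$$z_i^M(\theta)=z_i+\sum_{r:\ i\in D_r\setminus\{r\}}\kappa_{ir}z_r. \tag{5}$$
Let $a\in A$ have $z_a^M(\theta)\ne0$. Then $a\in D_r\setminus\{r\}$ for some $r$ with $z_r\ne0$. Choose the last such $r$ in a causal ordering of $M$. By Lemma A.4(a), the sum in (5) vanishes for $i=r$, so $z_r^M(\theta)=z_r\ne0$. Moreover, $r\in R(M)$, and $a\to r$ is invisible by Lemma A.4(c). Hence $\theta\in\Theta(M)$. If $G$ has no bidirected edge at $A$, then (5) gives $z_A^M(\theta)=0$, which proves Remark 3.1.

*Every $t\in\Theta(M)$ is a possible effect.* Write $z_i=z_i^M(t)$, and let $A_0=\{a\in A:z_a\ne0\}$. For $a\in A_0$, let $r(a)$ be the vertex with the smallest label among those $r\in R(M)$ for which $a\to r$ is invisible and $z_r\ne0$. Define
$$\epsilon_i=\epsilon_i^M+\sum_{a\in A_0:\ r(a)=i}\frac{z_a}{z_i}\,\epsilon_a^M.$$
By Lemma A.1(c), $\epsilon=(I-B^T)X$ for a matrix $B$ supported on the directed edges of $M$. Let $G$ have these directed edges, and a bidirected edge wherever two of the new errors are correlated. This is an SEM with covariance matrix $\Sigma$. Since $X_p-t^TX_A=\sum_{i\notin A}z_i\epsilon_i$, its effect is $t$, by Lemma 2.1.

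It remains to prove faithfulness. The graphs $G$ and $M$ have the same ancestral sets. It suffices to show that $G_S^a\subseteq M_S^a$ for each ancestral $S$, because every m-separation of $M$ then holds in $G$.

For a district $D$ of $M_S$, write $\bar D=D\cup\mathrm{pa}(D)$. Draw an arrow from $D$ to a different district $D'$ of $M_S$ if some $a\in D\cap A_0$ has $r=r(a)\in D'$. We claim that then
$$D=\Delta(a,r)\qquad\text{and}\qquad\bar D\subseteq\mathrm{pa}(r)\subsetneq\bar D'. \tag{6}$$
Clearly $\Delta(a,r)\subseteq D$. Let $c\in D$ be a sibling of some $q\in\Delta(a,r)$. By invisibility, $c$ is adjacent to $r$. The edge is not $r\to c$, since $q$ would be an ancestor of its sibling. It is not $c\leftrightarrow r$, since $D\ne D'$. So $c\to r$ and $c\in\Delta(a,r)$, which proves the equality. The parents of $D$ are adjacent to $r$ and are ancestors of $r$, which proves the rest of (6).

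Each district $D$ has at most one outgoing arrow. Indeed, if $a,a'\in D$ both give arrows, then (6) shows that $a\to r(a')$ and $a'\to r(a)$ are invisible. The choice of smallest labels then forces $r(a)=r(a')$. By (6), the arrows also form no directed cycle. Hence each connected component of the arrow graph has a single district $D^*$ without an outgoing arrow, and $\bar D\subseteq\bar D^*$ for all $D$ in the component.

By the definition of $\epsilon$ and (F4), two vertices of $S$ with correlated errors lie in districts of the same component. So each district of $G_S$, together with its parents, is contained in one set $\bar D^*$. Thus $G_S^a\subseteq M_S^a$. ∎

**Proof of Corollary 3.1.** By Lemma 2.1, we may use $z_A^M(t)$ as affine coordinates for $t$. By (2), changing only the coordinate $z_a^M$ changes $z_i^M$ only at ancestors $i$ of $a$.

Let $t\in\Theta(M)$ with $t\ne\theta^M$. Let $a$ be the first node of $A$ in a causal ordering with $z_a^M(t)\ne0$. Varying this coordinate leaves $z^M$ unchanged at all later vertices, so the whole line lies in $\Theta(M)$. The line contains a point with one non-zero coordinate fewer. Repeating this step connects $t$ to $\theta^M$.

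By Lemma A.3, it remains to connect $\theta^M$ and $\theta^{M'}$ when $M'$ arises by reversing a covered edge $x\to y$. If both endpoints are in $A$, or neither is, then (3) gives $\theta^M=\theta^{M'}$. Otherwise we may assume by symmetry that $x\in A$ and $y\notin A$, so that $R(M)=R(M')$. At $t=\theta^{M'}$, (3) gives $z_y^M=z_y^{M'}$ and $z_x^M=\beta z_y^M$, while the other coordinates of $z_A^M$ vanish. If $z_x^M\ne0$, then $z_y^M\ne0$, and $y\in R(M)$ by Lemma 2.1. Since $x\to y$ is invisible, $\theta^{M'}\in\Theta(M)$, and the previous paragraph applies.

Finally, a contrast that is not constant on $\Theta$ is non-constant on one of these lines. ∎

### A.4. Proofs for Section 4

**Lemma A.5.** *If $t\in L(M)$, then $z_i^M(t)=0$ for all $i\notin R(M)\cup F(M)$.*

*Proof.* We use induction in reverse causal order. For $i\in A$, the claim is the definition of $L(M)$. Let $i\notin A\cup R(M)$. No child of $i$ lies in $R(M)$. No child $j$ lies in $F(M)$ either, because an invisible edge $j\to r$ with $r\in R(M)$ would give $i\to r$, by Lemma A.1(c). Now apply (2). ∎

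**Lemma A.6.** *If $M$ and $M'$ differ by one covered reversal and $F(M)\subseteq F(M')$, then $L(M)\subseteq L(M')$.*

*Proof.* Let $t\in L(M)$ and $a\in A\setminus F(M')$. Then $a$ is exposed in neither graph, and $z_a^M(t)=0$. We must show that $z_a^{M'}(t)=0$. By (3), we may assume that $a$ is an endpoint of the reversed edge, and it suffices to show that $z_b^M(t)=0$ for the other endpoint $b$.

Since $a\in A$, we have $R(M)=R(M')$. Let $M''$ be the one of the two graphs that contains $a\to b$. This edge is covered in $M''$, and hence invisible. As $a$ is not exposed, $b\notin R(M)$. If $b\in F(M)$, then $b$ is exposed in both graphs, and Lemma A.1(c) makes $a$ exposed in $M''$. So $b\notin F(M)$, and Lemma A.5 gives $z_b^M(t)=0$. ∎

**Proof of Theorem 4.1.** Let $F(M)=F(M')=F$ be a facet. Along the sequence of Lemma A.3, each $F(M_j)$ contains $F$, and therefore equals $F$. Applying Lemma A.6 in both directions gives $L(M)=L(M')$.

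Suppose that $F(M)$ is not a facet. Choose $M'$ with $F(M')\supsetneq F(M)$, and take the sequence of Lemma A.3. Let $j$ be the first index with $F(M_j)\ne F(M)$. Then $F(M_j)\supsetneq F(M)$, and Lemma A.6 gives $L(M)\subseteq L(M_j)$. Repeating this argument shows that $L(M)\subseteq L_F$ for some facet $F$. Hence $\bigcup_ML(M)=\bigcup_FL_F$, and this set contains $\Theta$ by Theorem 3.1.

Under (NC) and by Lemma 2.1, each affine function $z_r^M$ with $r\in R(M)$ is non-zero at $\theta^M\in L(M)$. The points of $L(M)$ at which all these functions are non-zero are therefore dense in $L(M)$, and they belong to $\Theta(M)$. This identifies the closure of $\Theta$, which is connected by Corollary 3.1. No facet contains another, so Sperner's theorem bounds their number by $\binom{k}{\lfloor k/2\rfloor}$. ∎

**Proof of Theorem 4.2.** Form an undirected graph $\mathcal C$ in which $A$ is complete. For each maximal $F\in\mathcal K$, add a vertex $r_F$ adjacent exactly to the members of $F$. This graph is chordal. Orient it morally, and add two vertices $o$ and $p$, with edges $o\to p$ and $r_F\to p$ for all $F$. Generic parameters give a faithful $\Sigma$ [21] that satisfies (NC).

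The arrowheads at $p$ appear in $\mathcal P$, because they belong to v-structures. All moral orientations of $\mathcal C$ give equivalent DAGs, and any vertex of a chordal graph is a source in some moral orientation [22]. So the circle edges are exactly the edges of $\mathcal C$.

Suppose that $F(M)\neq\emptyset$, and let $a$ be its last node in a causal ordering. Then $a$ has an invisible edge to some $r_F$, and Lemma A.1(b) gives $P_a\cup\{a\}\subseteq F$. Since $A$ is complete, $F(M)\subseteq F$. Conversely, order the vertices of $\mathcal C$ with $F$ first, then $A\setminus F$, then the added vertices. This orientation is moral, and every node of $F$ is exposed through $r_F$. Hence the facets are the maximal members of $\mathcal K$.

In the orientations just described, the vertices outside $A$ always have the same parents. So these orientations all have the same effect $\theta^*$. By Lemma 2.1, the equations of $L_F$ are the rows of $T^M_{AA}(\theta^*-t)=0$ indexed by $A\setminus F$. Since $A\setminus F$ comes after $F$, they reduce to $t_a=\theta_a^*$ for $a\notin F$. Thus $L_F=\theta^*+\mathbb R^F$.

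Finally, let $\mathcal K$ consist of all sets of size at most $\lfloor k/2\rfloor$. This gives $\binom{k}{\lfloor k/2\rfloor}$ distinct subspaces of equal dimension. Their union cannot be written with fewer, because an affine subspace contained in a finite union of affine subspaces lies in one of them. ∎

**Proof of Corollary 4.1.** Each set $L_F-\theta$ lies in a linear subspace of dimension at most $d+1$. Almost every linear map into $\mathbb R^{d+1}$ is injective on each of these finitely many subspaces, which proves the first claim. Under (NC), $\Theta$ contains a non-empty relatively open subset of an affine subspace of dimension $d$. No linear map into a space of smaller dimension is injective on such a set. ∎

### A.5. Proofs for Section 5

**Proof of Theorem 5.1.** Let $\eta=(I-\Lambda^T)X$, and write $X_p-t^TX_A=\sum_iy_i(t)\eta_i$. Then $y_A(t)=H_{AA}(\theta^\circ-t)$. The subspace in the theorem is therefore given by the equations $y_a(t)=0$ for $a\in A\setminus A^*$.

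Let $M$ be loyal. All vertices of a bucket have the same parents in $\mathcal P^\circ$. Regressing on these parents first gives $\epsilon_j^M=\eta_j-\sum_{i\in P_j}B^M_{ij}\eta_i$. Hence
$$y_a=z_a^M-\sum_{j:\ a\in P_j}B^M_{aj}z_j^M.$$
Let $t\in L(M)$ and $a\in A\setminus A^*$. By Lemma A.2(b), $z_a^M(t)=0$. Consider $j$ with $a\in P_j$. If $j\in R(M)$, then the circle edge from $a$ to $j$ starts a path showing that $a\in A^*$. If $j\in F(M)$, then Lemma A.1(c) gives an edge from $a$ to $R(M)$ that is not visible in $\mathcal P$, so again $a\in A^*$. Both cases are excluded, and Lemma A.5 gives $z_j^M(t)=0$. Thus $y_a(t)=0$, which proves the inclusion.

Now assume (NC). The buckets can be ordered so that all directed edges of $\mathcal P^\circ$ point to later buckets, because a cycle of buckets would give a directed cycle, by (F1). For $a\in A^*$, choose a loyal $M$ with $P_a=\emptyset$. Then $a\in F(M)$ by Lemma A.2(b). So the closure of $\Theta$ contains a line whose direction is column $a$ of $(T^M_{AA})^{-1}$. This vector has entry one at $a$. Its other non-zero entries are at ancestors of $a$, which lie in earlier buckets. These $|A^*|$ directions are therefore linearly independent, so the affine hull of $\Theta$ has dimension $|A^*|$. ∎

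**Proof of Corollary 5.1.** Parts 1 and 2 follow directly from Theorem 5.1. For part 3, let $N_{ia}$, for distinct $i,a\in A$, be the total weight under $\Lambda$ of the directed paths in $\mathcal P^\circ$ from $i$ to $a$ with no intermediate vertex in $A$. Set $N_{ii}=0$. Splitting paths at their visits to $A$ gives $H_{AA}=I+N+N^2+\cdots$, so $(H_{AA})^{-1}=I-N$. Sufficiency now follows from part 1, as does the necessity of $i\notin A^*$.

Fix a loyal $M$. For a bucket $\tau$ with parents $Q$ in $\mathcal P^\circ$, we have $\Lambda_{Q\tau}=B^M_{Q\tau}(I-B^M_{\tau\tau})^{-1}$. Thus $\Lambda$ is polynomial in $B^M$, and equals $B^M$ when the circle edges have weight zero. If a path of the stated kind exists from $i$ to $a$, then $N_{ia}$ is a non-zero polynomial in $B^M$, and so is non-zero almost everywhere. ∎

### A.6. Proofs for Section 6

**Proof of Theorem 6.1.** Maximum cardinality search gives a moral orientation of any chordal graph [22], so each $M_\pi$ is loyal. We show that for every loyal $M$ there is a $\pi$ with $P_a(M_\pi)\subseteq P_a(M)$ for all $a\in A$. Correctness then follows from Lemma A.2(a) and Theorem 4.1. In the rest of the argument, graph notions refer to circle edges only.

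Let $\pi$ order $A$ according to a causal ordering of $M$. We follow the search and modify the orientation of $M$ along the way. We keep it moral and maintain three properties, which hold at the start:

1. The parents of each visited vertex are exactly its neighbours that were visited earlier.
2. The parent set of each $a\in A$ is contained in $P_a(M)$.
3. If an unvisited node of $A$ is an ancestor of another one, then it comes earlier in $\pi$.

Let $v$ be the next vertex visited, and let $Q$ be the set of its unvisited ancestors. By property 1, all edges between visited and unvisited vertices point to the latter. If $x\to y$ are both unvisited, then morality shows that every visited neighbour of $y$ is adjacent to $x$. Hence each vertex of $Q$ is adjacent to all visited neighbours of $v$. By the choice of $v$, it has no other visited neighbours. So all vertices of $Q$ are tied with $v$. By the tie-breaking rule and property 3, $Q\setminus\{v\}$ contains no node of $A$.

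Reorient the edges inside $Q$ morally, with $v$ as a source. The result is acyclic, since the visited vertices can be listed first, then $Q$, then the rest. It is moral, since the common visited neighbours of $Q$ are parents of $v$ and thus pairwise adjacent. Parent sets outside $Q$ are unchanged, and the parents of $v$ are now its visited neighbours. So properties 1 and 2 hold after $v$ is visited. Property 3 holds because a directed path from an unvisited vertex outside $Q$ never enters $Q$. At the end of the search, the orientation is that of $M_\pi$, and property 2 is our claim.

For each $\pi$, the search, the sets $R(M_\pi)$ and $\Delta(a,r)$, the regressions and the matrix inversion take polynomially many operations. The maximal sets can be selected in one pass over the subsets of $A$, and $2^k\le2\,k!$. ∎

**Proof of Theorem 6.2.** When the estimated PAG is correct, the sample version selects the same MAGs and facets as Algorithm 6.1. It remains to bound $\hat T^M-T^M$ uniformly over all loyal $M$.

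For a set $S$ of $m$ variables and $s>0$ with $m+s\le n$, the sample covariance matrix satisfies $\|\hat\Sigma_{SS}-\Sigma_{SS}\|\le C'\sqrt{(m+s)/n}$ with probability at least $1-2e^{-s}$, where $C'$ depends only on $C$ [23, Section 4.7]. A union bound shows that the maximum of this norm over $|S|\le q_n+1$ is $O_P(\delta_n)$, where $\delta_n=\sqrt{q_n\log p_n/n}$. By (A3), all regressions on at most $q_n$ variables then have coefficient errors of Euclidean norm $O_P(\delta_n)$, uniformly.

Let $E=\hat B^M-B^M$. Each vertex has at most $q_n$ children, so for every vector $u$,
$$\|E^Tu\|^2\le\max_j\|E_{\cdot j}\|^2\sum_j\|u_{\mathrm{pa}(j)}\|^2\le q_n\max_j\|E_{\cdot j}\|^2\,\|u\|^2.$$
Hence $\max_M\|E\|=O_P(\sqrt{q_n}\,\delta_n)$, and this rate tends to zero by (A2). Since $\hat T^M-T^M=\hat T^MET^M$ and $\|T^M\|\le C$, we have $\|\hat T^M-T^M\|\le2C^2\|E\|$ whenever $C\|E\|\le1/2$. ∎
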